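# JAW's Factor of Two: Worst-Case Coverage for the Lasso and Ridge Regression Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

JAW, the likelihood-ratio-weighted jackknife+ of Prinster, Liu and Saria, targets miscoverage $\alpha$ but guarantees only $2\alpha$. The known example that needs this factor of two uses a learning algorithm invented for the purpose. We show that the ordinary **lasso** needs it too, with i.i.d. training data, any positive penalty and fewer features than samples. This remains true if all leave-one-out residuals are multiplied by an arbitrarily large constant. **Ridge regression** reaches $3\alpha/2$.

Dimension and shift act through one number, $\psi$: the largest test probability of a region with training probability $d/n$. As the effective sample size grows, the lasso's worst-case miscoverage tends to $2\alpha$ whenever $\psi\ge2\alpha$. Conversely, for least squares with any convex penalty, a vanishing inflation of the residuals gives miscoverage at most $\alpha+\psi+o(1)$. This bound is exact to first order in $\psi$.

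## 1 Introduction

**Auditing familiar predictors** JAW builds predictive intervals from leave-one-out fits and covers with probability at least $1-2\alpha$ under covariate shift (Prinster et al., 2022). In experiments it covers at about the nominal rate $1-\alpha$. An auditor who knows that the predictor is a penalized linear regression might therefore hope to disregard the factor of two. We study when this is justified without assumptions on the data.

**Coverage** The training points $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, are i.i.d. from $P_X\times P_{Y|X}$. The test point $(X_{n+1},Y_{n+1})$ is drawn independently from $\tilde P_X\times P_{Y|X}$, and $w=d\tilde P_X/dP_X$ is known. On a dataset $D$, the learner returns $\widehat\mu(x)=x^\top\hat\theta$, where

$$\hat\theta\in\arg\min_\theta\ \tfrac12\sum_{i\in D}(Y_i-X_i^\top\theta)^2+\Omega(\theta).\tag{1}$$

The penalty $\Omega$ is convex and does not depend on the data. We assume that a minimizer exists and is selected measurably and symmetrically. The lasso has $\Omega=\lambda\|\theta\|_1$, and ridge regression has $\Omega=\lambda\|\theta\|_2^2$.

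**Dimension and shift** Represent the training law of $w(X)$ as that of $\omega(V)$, with $V$ uniform on $[0,1]$ and $\omega$ nonincreasing. We assume $\int\omega^2<\infty$ and define

$$\Psi(t)=\int_0^{\min(t,1)}\omega(v)\,dv,\qquad \psi=\Psi(d/n),\qquad m=\frac{n}{\int_0^1\omega(v)^2\,dv}.$$

Thus $\psi$ is the test probability of the most heavily weighted $d/n$ fraction of the training distribution, and $m$ is the effective sample size. Without shift, $\psi=\min(d/n,1)$ and $m=n$.

*Table 1: Limiting worst-case miscoverage of slightly inflated JAW. Section 3 gives the precise statements. The lower bounds also hold without inflation.*

| Learner | Regime | Lower bound | Upper bound |
|---|---|---|---|
| Lasso | $\psi\ge2\alpha$ | $2\alpha$ | $2\alpha$ |
| Lasso | $\psi<2\alpha$ | $\alpha+\max(\psi/2,\ \psi-\psi^2/\alpha)$ | $\alpha+\min(\alpha,\psi)$ |
| Ridge | any $\psi$ | $\alpha+\min(\alpha/2,\ \psi/5)$ | $\alpha+\min(\alpha,\psi)$ |

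**We make three contributions:**

1. For every law of the likelihood ratio, we construct distributions on which JAW undercovers with the lasso or ridge regression. The lasso attains the full factor of two.
2. We improve JAW's guarantee for all learners (1) when $\psi<\alpha$, at the cost of a vanishing inflation. No condition is placed on the features or labels.
3. We show that the coefficient of $\psi$ in this guarantee cannot be reduced.

## 2 Background and related work

### 2.1 Weighted conformal prediction and JAW

Write $w_i=w(X_i)$ and $p_i^w=w_i/\sum_{j\le n+1}w_j$. Suppose scores $S_1,\dots,S_{n+1}$ are computed from the $n+1$ points by a permutation-equivariant rule. Tibshirani et al. (2019) show that

$$\mathbb P\Big\{\sum_{i\le n+1}p_i^w\,\mathbf 1\{S_i\ge S_{n+1}\}\le u\Big\}\le u\qquad\text{for all }u\ge0.\tag{2}$$

Let $\widehat\mu_{-i}$ be the fit without training point $i$, and let $R_i=|Y_i-\widehat\mu_{-i}(X_i)|$. For numbers $v_1,\dots,v_n$, set

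$$Q^+\{v_i\}=\inf\Big\{x:\sum_{i\le n}p_i^w\mathbf 1\{v_i\le x\}\ge1-\alpha\Big\},\qquad Q^-\{v_i\}=-Q^+\{-v_i\},$$

with $\inf\emptyset=\infty$. The JAW interval with inflation $\gamma\ge0$ is

$$\widehat C_\gamma=\Big[Q^-\big\{\widehat\mu_{-i}(X_{n+1})-(1+\gamma)R_i\big\},\ Q^+\big\{\widehat\mu_{-i}(X_{n+1})+(1+\gamma)R_i\big\}\Big].$$

JAW itself is $\widehat C_0$. We write $\mathrm{Miss}_\gamma$ for the supremum of $\mathbb P\{Y_{n+1}\notin\widehat C_\gamma\}$ over all data distributions with the given $n$, $d$ and $\omega$. Theorem 1 of Prinster et al. (2022) gives $\mathrm{Miss}_\gamma\le2\alpha$ for every symmetric learner.

### 2.2 The factor of two

The closest earlier result is Theorem 2 of Barber et al. (2021). Without shift, they construct an algorithm and a distribution for which the jackknife+ covers with probability at most $1-2\alpha+6\sqrt{\log(n)/n}$. Their algorithm multiplies signs attached to the training points, and we borrow this use of parity. Bian and Barber (2023) use a purpose-built modular clock to defeat training-conditional coverage. A similar clock appears in our Theorem 3. Gasparin (2026) interprets the factor of two through p*-values and removes it by randomizing the level.

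We know of no earlier example attaining the factor with a standard regression method, with or without shift.

### 2.3 Stability and penalized regression

Under stability conditions, leave-one-out intervals have nearly nominal coverage (Barber et al., 2021, Theorem 5; Steinberger and Leeb, 2023). Our upper bound uses Barber et al.'s comparison with residuals computed on the augmented sample, but assumes no stability.

The lasso is not uniformly stable (Xu et al., 2012), although this alone does not imply undercoverage. Our use of widely separated feature scales resembles the worst-case lasso paths of Mairal and Yu (2012). That linear programs can simulate logical computation is classical (Dobkin et al., 1979).

## 3 Constructions and theoretical results

Throughout, $\alpha\in(0,1/2]$ is fixed. Full proofs are in Appendix A.

### 3.1 Lower bound: The lasso attains the factor of two

**Theorem 1.** *For every $\eta>0$ there is $m_0=m_0(\alpha,\eta)$ such that the following hold for all $n,\omega$ with $m\ge m_0$, and all $d\ge1$, $\lambda>0$ and $\gamma\ge0$.*

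*(a) For the lasso,*
$$\mathrm{Miss}_\gamma\ge\alpha+\min(\alpha,\psi/2)-\eta.$$

*(b) For ridge regression, if $\alpha\le0.4$,*
$$\mathrm{Miss}_\gamma\ge\alpha+\min(\alpha/2,\psi/5)-\eta.$$

**Proof sketch:** Say that the test point *beats* training point $i$ if its residual under $\widehat\mu_{-i}$ exceeds $(1+\gamma)R_i$ in size. JAW misses when the test point beats weight $1-\alpha$ with residuals *of one sign*.

*Setup:* With separated feature scales, penalized least squares chooses its coefficients one block at a time.

1. *Computing parities:* We divide test mass almost $2\alpha$ into $2q+1$ groups. Polynomial interpolation reveals the parity of each group's sample count, using about one feature per point. The $\ell_1$ penalty computes medians, which combine these parities.
2. *Balancing the comparisons:* The parities control the size of the residuals in later groups without affecting their signs. Every group then beats $q$ of the others.
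3. *Connection to JAW:* A test point in any group fails to beat only $q+1$ groups, whose total mass is less than $\alpha$. All the groups are therefore miscovered.

**Remark 1.** The construction yields strict inequalities, so it survives small perturbations of the objective. In particular, (a) survives replacing $|\theta_l|$ by $\sqrt{\theta_l^2+\tau^2}+\tau\theta_l^2$ for sufficiently small $\tau$. Smoothness and strong convexity alone therefore do not improve the guarantee.

**Remark 2.** Part (b) also applies to JAWA, the influence-function approximation of Prinster et al., as its order tends to infinity. Reducing the weight of point $i$ to $1-t$ changes the ridge fit by a fixed vector times $t/(1-th_i)$, where $h_i<1$ is its ridge leverage. The Taylor series thus converges to the exact leave-one-out fit.

### 3.2 Upper bound: An improved guarantee for small $\psi$

**Theorem 2.** *For every learner (1) and every $\gamma\in(0,1]$,*

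$$\mathrm{Miss}_\gamma\le\alpha+\psi+14\,\gamma^{-1/2}m^{-1/8}.$$

With $\gamma=m^{-1/8}$, both the inflation and the remainder vanish as $m\to\infty$. Together with Theorem 1, this shows that slightly inflated JAW with the lasso has asymptotic worst-case coverage $1-\alpha$ **if and only if** $\psi\to0$. The same holds for ridge regression when $\alpha\le0.4$.

**Proof sketch:** Points of leverage close to one have test probability at most about $\psi$. Among the other points, deleting one typically changes another's residual by a small fraction of the deleted residual. Their comparisons are therefore nearly consistent with a single ranking, to which (2) applies.

### 3.3 Sharpness of the improved guarantee

**Theorem 3.** *Fix $\omega$ and let $d/n\to\kappa>0$, with $\psi_\infty=\Psi(\kappa)<\alpha$. For the lasso, with any sequences $\lambda>0$ and $\gamma\ge0$,*

$$\liminf_{n\to\infty}\mathrm{Miss}_\gamma\ge\alpha+\psi_\infty-\psi_\infty^2/\alpha.$$

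## 4 Examples

### 4.1 Exponential tilting

Suppose $w$ has the law of $\exp(\beta Z-\beta^2/2)$, where $Z$ is standard normal with distribution function $\Phi$. Then $m/n=e^{-\beta^2}$ and $\Psi(t)=\Phi(\Phi^{-1}(t)+\beta)$.

Table 2 evaluates our asymptotic thresholds. Its middle row has the effective sample size ratio used in the experiments of Prinster et al. At that strength, shift reduces the dimension sufficient for the full factor of two about ninefold.

*Table 2: Calculated thresholds for $\alpha=0.1$.*

| $m/n$ | Theorem 2 improves on $2\alpha$ for $d/n$ below | The lasso attains $2\alpha$ for $d/n$ above |
|---|---|---|
| $1$ | $0.10$ | $0.20$ |
| $1/4$ | $0.0070$ | $0.022$ |
| $1/100$ | $0.00030$ | $0.0014$ |

### 4.2 Fixed dimension

Let $w$ take the values $0$ and $n/m_0$, and put $d=\lceil2\alpha m_0\rceil$. Then $m=m_0$ and $\psi\ge2\alpha$. In this fixed dimension, the lasso's worst-case miscoverage is at least $2\alpha-\eta$ for every $n\ge m_0$. On the same training distributions without shift, Theorem 2 bounds the miscoverage of slightly inflated JAW by $\alpha+o(1)$. The shift causes the loss even though JAW uses the exact weights.

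## 5 Conclusion

JAW's guarantee cannot be improved by restricting the learner to the lasso. It can be improved by also restricting the dimension relative to the shift.

Our examples use very unequal feature scales, with no standardization or intercept, and do not describe typical datasets. The upper bound needs positive inflation, and we have not optimized its remainder. We leave open the exact lasso curve for $0<\psi<2\alpha$ and the worst-case ridge factor, which lies between $3/2$ and $2$.

## Appendix A: Proofs of the theoretical results

### A.1 A limit lemma

Divide a coefficient vector $u$ into ordered blocks $u^{(1)},u^{(2)},\dots$. Let $p=1$ for the lasso and $p=2$ for ridge regression. Among the solutions of a consistent system $Cu=y$, first minimize $\|u^{(1)}\|_p$, then $\|u^{(2)}\|_p$, and so on. If each stage determines its block uniquely, call the result $u_*$ the *ideal fit*.

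Multiply the features in block $b$ by $\Lambda^b$, and write $u^{(b)}=\Lambda^b\theta^{(b)}$. Problem (1) becomes

$$\min_u\ \tfrac12\|y-Cu\|_2^2+\lambda\sum_b\Lambda^{-pb}\|u^{(b)}\|_p^p.\tag{3}$$

**Lemma 1.** *If the ideal fit exists, every choice of minimizers of (3) converges to it as $\Lambda\to\infty$.*

*Proof.* Let $u$ be a minimizer. The objective at $u_*$ tends to zero, so $Cu\to y$.

Suppose the blocks before $b$ converge to those of $u_*$. Define $Tu=(Cu,u^{(1)},\dots,u^{(b-1)})$ and $\bar u=u_*+T^+T(u-u_*)$, where $T^+$ is the pseudoinverse. Then $T\bar u=Tu$ and $\bar u\to u_*$. Comparing the objectives at $u$ and $\bar u$ gives

$$\|u^{(b)}\|_p^p\le\sum_{c\ge b}\Lambda^{-p(c-b)}\|\bar u^{(c)}\|_p^p=\|u_*^{(b)}\|_p^p+o(1).$$

Hence $u^{(b)}$ is bounded. The linear map $u\mapsto(Tu,u^{(b)})$ has closed image, so every limit point of $u^{(b)}$ is feasible at stage $b$. By uniqueness it equals $u_*^{(b)}$. Induction on $b$ completes the proof. ∎

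### A.2 Proof of Theorem 1

We specify a data point by its residual $y-x^\top u$, which can be any affine function of $u$. We use three components.

**(a) Polynomial group.** This has singleton blocks $u_k,u_{k-1},\dots,u_1$, in that order. Its *amplitude* $A$ is an affine function of earlier blocks. A point in the group draws $z$ uniformly from $[1,2]$ and has residual

$$F(z)=A+u_1z+\dots+u_kz^k.$$

Given $N\le k$ distinct training values $z_1,\dots,z_N$, the ideal fit sets all coefficients above degree $N$ to zero. The others are then determined, and

$$F(z)=A\prod_{i=1}^N(1-z/z_i).\tag{4}$$

If $A>0$, then $F(4)$ has sign $(-1)^N$ and absolute value at least $A$.

**(b) Gate, for $p=1$.** This has one block $(u_1,u_2,u_3)$ and two data points, with residuals $u_1-u_2-f$ and $u_1-u_3-1$. Here $f$ is an affine function of earlier blocks. If both points are present, the ideal fit minimizes $|u_1|+|u_1-f|+|u_1-1|$. Its output is the median

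$$u_1=\operatorname{clip}(f):=\min(1,\max(0,f)).$$

**(c) Chain.** This has singleton blocks $u_1,\dots,u_K$. A point draws a site $l$ uniformly from $\{1,\dots,K\}$ and has residual $1-u_l-2\sum_{l'<l}u_{l'}$. The ideal fit sets $u_l=0$ at an unoccupied site. At an occupied site it changes the partial sum from $\sigma$ to $1-\sigma$. Thus $\sum_lu_l$ is the parity of the number of occupied sites. The residual is $0$ at occupied sites and $\pm1$ at the others.

Each component's equations can be solved whatever the earlier blocks are. When components are placed in sequence, the ideal fit is therefore obtained by applying these rules in order.

It suffices to prove the bounds along sequences with $m\to\infty$ and $\psi\to\psi_\infty$. We begin with the lasso and $\psi_\infty>0$.

***Step 1: Computing parities.*** Fix $0<s<\min(\psi_\infty,2\alpha)$. Take $q$ large enough that $g=s/(2q+1)$ satisfies $(q+1)g<\alpha$, and choose $t,a>0$ with

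$$t+a+(q+1)g<\alpha.\tag{5}$$

Then $s+t+a<2\alpha\le1$.

Give each training point a uniform latent variable $V$ and weight $\omega(V)$. The test point's $V$ has density $\omega$. Starting from the left, divide $[0,1]$ into intervals corresponding to these types:

- Polynomial groups $1,\dots,2q+1$, each with test probability $g$.
- Outliers, with test probability $t$, features $x=0$ and label $y=L^{q+1}$. Here $L>1$ is a parameter.
- The $4q$ points of $2q$ gates, each with test probability $a/(4q)$.
- The bulk, with the remaining probability, $x=0$ and $y=0$.

Let $N_j$, $A_j$ and $F_j$ be the count, amplitude and polynomial of group $j$ in a given fit. Put $A_1=1$ and $\pi_0=0$. For $k=1,\dots,q$, place two gates after group $2k-1$ to compute

$$b_k=\operatorname{clip}\big(-L^qF_{2k-1}(4)\big),\qquad \pi_k=2\operatorname{clip}(\pi_{k-1}+b_k)-\pi_{k-1}-b_k.$$

Follow them by groups $2k$ and $2k+1$, with

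$$A_{2k}=(1-\pi_k)L^k+\pi_kL^{-k},\qquad A_{2k+1}=\pi_kL^k+(1-\pi_k)L^{-k}.\tag{6}$$

Each gate output is a coordinate of $u$, so all gate inputs and amplitudes are affine in earlier blocks. By induction, the ideal fit has all amplitudes at least $L^{-q}$, has $b_k=N_{2k-1}\bmod2$, and has

$$\pi_k=(N_1+N_3+\dots+N_{2k-1})\bmod2.\tag{7}$$

We now count features. Let $\rho_j$ be the training probability of group $j$. Concavity of $\Psi$ gives $\sum_j\rho_j\le(s/\psi)\,d/n$. Cauchy–Schwarz gives $d\ge\psi^2m\to\infty$. Fix $\zeta>0$ with $(1+\zeta)s<\psi_\infty$, and give group $j$ degree $\lceil(1+\zeta)n\rho_j\rceil$. The total number of features is at most

$$(1+\zeta)(s/\psi)d+8q+1,$$

which is eventually at most $d-1$. We reserve one feature for Step 4 and set any others to zero.

By Cauchy–Schwarz again, a type of test probability $c$ has expected training count at least $c^2m$. Its total training weight divided by $n$ has mean $c$ and variance at most $1/m$. Also $\mathbb E[w_{n+1}/n]=1/m$. Hence the following event $\mathcal G$ has probability tending to one:

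- Every gate point is present in the training set.
- No group's count exceeds its degree, and all values of $z$, including the test point's, are distinct.
- The test point, outliers, gate points and any $q+1$ groups together have normalized weight below $\alpha$.

The last item uses (5). The event does not depend on $L$.

***Step 2: Balancing the comparisons.*** Work with ideal fits on $\mathcal G$. Say that group $j$ beats group $j'\ne j$ if $A_j\ge LA_{j'}$ when (6) and (7) are evaluated with $N_{j'}$ reduced by one. We claim that every group beats at least $q$ others.

Let $j\in\{2k,2k+1\}$, or let $j=1$ and $k=0$.

For each $k'>k$, the parity $\pi_{k'}$ does not depend on $N_{2k'}$ or $N_{2k'+1}$. One of these two groups has amplitude $L^{-k'}$, while $A_j\ge L^{-k}$ always. This gives $q-k$ beaten groups.

There are $2k$ other groups with index at most $2k+1$. A deletion from $k$ of them, namely $1,3,\dots,2k-1$, flips $\pi_k$. A deletion from the other $k$ does not. Thus $A_j=L^k$ for exactly $k$ of these deletions. In those cases the other group's amplitude is at most $L^{k-1}$. This gives $k$ more beaten groups and proves the claim.

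***Step 3: Connection to JAW.*** Suppose the test point lies in group $j$. Delete a training point $i$ from the bulk or from another group. By (4), the test residual is $A_j\xi$, where $\xi\ne0$ depends only on the test point and the training points of group $j$. Its sign is therefore the same for all these deletions.

For a bulk point, $R_i=0$. For a point in group $j'$, we have $R_i=A_{j'}|\xi_i|$, with $\xi_i$ not depending on $L$. Consequently, for all sufficiently large $L$,

$$\operatorname{sign}(\xi)\big(Y_{n+1}-\widehat\mu_{-i}(X_{n+1})\big)>(1+\gamma)R_i\tag{8}$$

for every $i$ in the bulk or a beaten group. On $\mathcal G$ these points have weight exceeding $1-\alpha$, so $Y_{n+1}\notin\widehat C_\gamma$.

An outlier test point has residual $L^{q+1}$. It satisfies (8), with positive sign, against the bulk and all groups, so it is also missed.

***Step 4: Passing to the actual learner.*** Fix the latent sample and $L$. By Lemma 1, the finitely many strict inequalities (8) hold for all minimizers of (3) once $\Lambda$ is large. Points with $x=0$ do not affect these minimizers.

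Now use the reserved feature to store $\tau\omega(V)$, with $\tau>0$. The weight becomes a function of $X$, so the two distributions form a covariate shift with the prescribed $\omega$. As $\tau\to0$, the minimizers remain bounded because $\lambda>0$, and their limit points minimize the problem with $\tau=0$. Thus (8) persists for small $\tau$.

For each fixed $n$, apply Fatou's lemma to these three successive limits. It gives

$$\mathrm{Miss}_\gamma\ge s+t-\mathbb P(\mathcal G^c).$$

Pass to the limit along the sequence, then let $a\downarrow0$ and $t\uparrow\alpha-(q+1)g$. The bound becomes $\alpha+sq/(2q+1)$. Letting $q\to\infty$ and $s\uparrow\min(\psi_\infty,2\alpha)$ proves (a).

If $\psi_\infty=0$, use only the bulk and outliers of test probability $t<\alpha$. This needs only the reserved feature and gives the limit $\alpha$ for either learner.

***Step 5: Ridge regression.*** Choose $g,t>0$ with

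$$s:=(e+2)g<\psi_\infty,\qquad t+2g<\alpha,$$

where $e$ is Euler's number. Since $\alpha\le0.4$, we have $s+t<1$.

Take $q=1$ and omit the gates. Replace group 1 by a chain with test probability $eg$ and $K=\lceil n\rho_1\rceil$ sites. Use $\pi_1=\sum_lu_l$ in (6). Groups 2 and 3 have test probability $g$ each, and the feature count from Step 1 still applies.

Call a training point in the chain *lone* if no other training point shares its site. Let $I_i$ indicate that point $i$ is lone. Then

$$\mathbb E[w_1I_1]=eg(1-\rho_1/K)^{n-1}\to g,$$
$$\mathbb E[w_1w_2I_1I_2]=(eg)^2(1-1/K)(1-2\rho_1/K)^{n-2}\to g^2.$$

The diagonal terms contribute at most $1/m$ to the second moment of $n^{-1}\sum_iw_iI_i$. The normalized weight of the lone points therefore tends to $g$ in probability. Similarly, the test point lands on an unoccupied site with probability tending to $g$.

Deleting a lone point flips $\pi_1$ and gives $R_i=1$. Deleting any other chain point leaves the ideal fit unchanged and gives $R_i=0$, so such points behave as bulk.

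Steps 2–4 now apply with the lone points as group 1 and with test points at unoccupied sites as its test points. The limiting miscoverage is at least $t+3g$. Letting $t\uparrow\alpha-2g$ and $g\uparrow\min(\alpha/2,\psi_\infty/(e+2))$ proves (b), since $e+2<5$. ∎

### A.3 Proof of Theorem 2

Put $\varepsilon=\gamma/(2+\gamma)$ and $\delta=\varepsilon^{-1/2}m^{-1/8}$. We prove the bound $\alpha+\psi+8\delta$, which suffices because $\varepsilon\ge\gamma/3$. We may assume $\delta\le1/2$.

Consider all $n+1$ points. Let $r_i$ be the signed residual of point $i$ when $i$ is omitted from the fit. Let $r_{ij}$ be its residual when both $i$ and $j$ are omitted. All fits use the same $\Omega$.

Let $H$ be the orthogonal projection onto the column space of the $(n+1)\times d$ design. Call $i$ *regular* if $H_{ii}\le1-\delta$. Call a pair $\{i,j\}$ *bad* if both points are regular and

$$|r_i-r_{ij}|>\varepsilon|r_{ji}|\quad\text{or}\quad|r_j-r_{ji}|>\varepsilon|r_{ij}|.$$

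We use two auxiliary laws with independent points. Under $\mathbb P_0$, all points come from the training distribution. Under $\mathbb P_2$, points $n$ and $n+1$ come from the test distribution and the rest from the training distribution.

***Step 1: Leverage bounds.*** Since $\operatorname{tr}H\le d$, point $n+1$ is irregular with $\mathbb P_0$-probability at most $d/(n(1-\delta))$. Any event $\mathcal E$ satisfies $\mathbb P(\mathcal E)=\mathbb E_0[w_{n+1}\mathbf 1_{\mathcal E}]\le\Psi(\mathbb P_0(\mathcal E))$. By concavity,

$$\mathbb P\{n+1\text{ is irregular}\}\le\frac{\psi}{1-\delta}\le\psi+2\delta.\tag{9}$$

Also $\sum_{j\ne i}H_{ij}^2=H_{ii}(1-H_{ii})\le1/4$. Using $2w_nw_{n+1}\le w_n^2+w_{n+1}^2$ and symmetry,

$$\mathbb E_2H_{n,n+1}^2\le\mathbb E_0\big[w_{n+1}^2H_{n,n+1}^2\big]\le\frac1{4m}.\tag{10}$$

***Step 2: Bad pairs are rare.*** Let $G=\sum_{i<n}X_iX_i^\top$ and $\phi(x)=(G^+)^{1/2}x$. Define

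$$\mathcal K=\{x\in\operatorname{range}G:1+\|\phi(x)\|^2\le2/\delta\},\qquad \Sigma=\int_{\mathcal K}\phi(x)\phi(x)^\top\,d\tilde P_X(x).$$

Let $M$ be the $2\times2$ block of $I-H$ indexed by $n,n+1$, and let $\Gamma$ be the Gram matrix of $\phi(X_n),\phi(X_{n+1})$. If both covariates lie in the range of $G$, the Woodbury identity gives $M=(I+\Gamma)^{-1}$.

If both lie in $\mathcal K$, it follows that

$$|\Gamma_{12}|=|H_{n,n+1}|\det(I+\Gamma)\le4\delta^{-2}|H_{n,n+1}|.$$

Now $\operatorname{tr}\Sigma^2$ is the $\mathbb P_2$-conditional expectation of $\Gamma_{12}^2\mathbf 1\{X_n,X_{n+1}\in\mathcal K\}$ given the first $n-1$ points. Hence (10) yields

$$\mathbb E\|\Sigma\|_{\rm op}\le(\mathbb E\operatorname{tr}\Sigma^2)^{1/2}\le\frac2{\delta^2\sqrt m}.\tag{11}$$

Let $\Delta$ be the change in $\hat\theta$ when point $n$ is added to the first $n-1$ points, and put $v=X_n^\top\Delta$. By convexity of $\Omega$, the objective on the first $n-1$ points increases by at least $\frac12\Delta^\top G\Delta$ under this change. The objective on the first $n$ points decreases by at least $\frac12(\Delta^\top G\Delta+v^2)$. Adding these two inequalities gives

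$$\Delta^\top G\Delta\le r_{n,n+1}v-v^2\le r_{n,n+1}^2/4.$$

If $X_{n+1}\in\mathcal K$, then $r_{n+1}-r_{n+1,n}=-\phi(X_{n+1})^\top G^{1/2}\Delta$. Neither $\Delta$ nor $r_{n,n+1}$ depends on point $n+1$. Markov's inequality, conditionally on the first $n$ points, and (11) give

$$\mathbb P_2\big\{X_{n+1}\in\mathcal K,\ |r_{n+1}-r_{n+1,n}|>\varepsilon|r_{n,n+1}|\big\}\le\frac{\mathbb E\|\Sigma\|_{\rm op}}{4\varepsilon^2}\le\frac{\delta^2}2.\tag{12}$$

(If $r_{n,n+1}=0$, then $G^{1/2}\Delta=0$ and the event is empty.) The same bound holds with the two indices exchanged.

Finally, suppose both points are regular and $|H_{n,n+1}|\le\delta/2$. Then $M\succeq(\delta/2)I$. Both covariates lie in the range of $G$: otherwise the design's column space would contain a nonzero vector supported on $\{n,n+1\}$, making $M$ singular. Since $I+\Gamma=M^{-1}$, both lie in $\mathcal K$. Combining (10) and (12),

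$$\mathbb P_2\big\{\{n,n+1\}\text{ is bad}\big\}\le\frac1{\delta^2m}+\delta^2\le2\delta^2.$$

Let $B=\sum_{i\le n}p_i^w\mathbf 1\{\{i,n+1\}\text{ is bad}\}$. By Chebyshev's inequality, $\sum_{i\le n}w_i<n/2$ has probability at most $4/m$. Otherwise $p_i^w\le2w_i/n$. Therefore

$$\mathbb EB\le4/m+4\delta^2\le8\delta^2.\tag{13}$$

***Step 3: Connection to JAW.*** Set $S_i=|r_i|$ for regular points and $S_i=-1$ for the others. Suppose the test point is regular and is missed. Then the indices $i\le n$ satisfying

$$|r_{n+1,i}|>(1+\gamma)|r_{i,n+1}|$$

have weight at least $1-\alpha$.

For each such $i$ whose pair with $n+1$ is not bad, we have $S_i<S_{n+1}$. This is immediate if $i$ is irregular. If $i$ is regular, then

$$|r_{n+1}|-|r_i|\ge(1-\varepsilon)|r_{n+1,i}|-(1+\varepsilon)|r_{i,n+1}|>0,$$

because $(1+\varepsilon)/(1-\varepsilon)=1+\gamma$.

It follows that $\sum_{i\le n+1}p_i^w\mathbf 1\{S_i\ge S_{n+1}\}\le\alpha+B$. By (2), (9) and (13),

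$$\mathbb P\{Y_{n+1}\notin\widehat C_\gamma\}\le(\psi+2\delta)+(\alpha+3\delta)+\mathbb P\{B>3\delta\}\le\alpha+\psi+8\delta.\qquad∎$$

### A.4 Proof of Theorem 3

Fix $0<s<\psi_\infty$ with $s/\alpha=h/J$ for positive integers $h,J$. Fix $0<t<\alpha-s^2/\alpha$.

***Step 1: Counting without interpolation.*** As in A.2, assign the most heavily weighted intervals to $J$ polynomial groups, each of test probability $s/J$. With the degrees chosen there, they use at most a fixed fraction, less than one, of the $d$ features.

Next add $J$ *counter* types, each of test probability $t/J$. Counter $c$ has its own unscaled coordinate $v_c$ and residual $2\lambda-v_c$. On $N_c\ge1$ copies of this point, the one-dimensional lasso has residual $\lambda/N_c$.

With probability tending to one, both $N_c$ and $N_c-1$ lie in a deterministic window of $O(n^{2/3})$ positive integers. Any function of $N_c$ on this window extends to a piecewise linear function of $v_c$. It is therefore an affine combination of $O(n^{2/3})$ gate outputs.

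Use such gates to compute each $N_c\bmod J$. Then use finitely many further gates, applied to $\sum_cc\,(N_c\bmod J)$, to give the groups amplitudes

$$A_j=\begin{cases}L&\text{if }\big(j+\sum_{c=1}^JcN_c\big)\bmod J<h,\\ 1/L&\text{otherwise.}\end{cases}$$

The groups' blocks come after all the gates. Give each gate point training probability $n^{-3/4}$, and assign the remaining probability to the bulk. All gate points appear with probability tending to one. They use $o(d)$ features and have total test probability $o(1)$.

Lemma 1 extends to this setting with the counter coordinates as an initial block. Compare a minimizer with the exact counter fit followed by the ideal fit. This shows that the counter objective tends to its minimum and that all other training residuals tend to zero. The counter coordinates therefore converge, and the induction in the lemma proceeds unchanged.

***Step 2: Connection to JAW.*** A deletion from counter $c$ shifts the sum in $A_j$ by $-c$. For large $L$, a test point in a group thus beats the bulk and $h$ of the $J$ counters, with a common residual sign. The remaining weight is at most

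$$(1-h/J)t+s+o_{\mathbb P}(1).$$

A test point in a counter has a positive residual. It beats the bulk and the $J-h$ groups of amplitude $1/L$. The remaining weight is at most

$$t+(h/J)s+o_{\mathbb P}(1).$$

Both limits are strictly below $\alpha$. Step 4 of A.2 gives $\liminf\mathrm{Miss}_\gamma\ge s+t$. Let $t\uparrow\alpha-s^2/\alpha$ and $s\uparrow\psi_\infty$. ∎
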